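\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\cost}{\mathrm{cost}}

\title{The Power of Depth for Networks with Arbitrary Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider deep networks on $\R^d$ with unrestricted weights, in which any neuron of any layer may either compute a quadratic polynomial or apply an activation function of its own. If one neuron may depend on $d$ activations, two hidden layers of linear size approximate every continuous function. We show that a constant factor below this threshold, any two consecutive fixed depths are separated exponentially. The separation holds at constant accuracy, under the uniform distribution on the cube, for an $O(\sqrt d)$-Lipschitz target. We also determine the depth needed by every real product function $\prod_i u(x_i)$. At a given depth, either one activated neuron suffices, or exponentially many are needed to achieve even an exponentially small correlation. The proofs rest on a version of the shifted partial derivative method that is stable in $L_2$.
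\end{abstract}

\section{Introduction and Main Results}

Eldan and Shamir \cite{ES} found a small network with two hidden layers which no network with one hidden layer can approximate, unless it is exponentially wide. Their lower bound is unusually robust. The weights are unconstrained, each neuron may use a different activation chosen with knowledge of the target, the error is a constant, and the target oscillates only polynomially fast.

The question behind their theorem concerns all depths, and we ask it with the same robustness: \emph{does every additional layer save exponentially many neurons, even against networks with arbitrary weights and arbitrary activations?} Without some qualification the answer is no, since two layers of arbitrary activations can encode the input as one number and then look up the answer. We identify a resource that this encoding uses, and prove that a full hierarchy appears once that resource is reduced by a constant factor.

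A \emph{network with $\ell$ hidden layers} has the coordinates $x_1,\ldots,x_d$ in layer $0$. A neuron in layer $i\in\{1,\ldots,\ell\}$ may read any neurons of earlier layers, and is of one of two kinds:
\begin{itemize}
\item An \emph{activated} neuron applies a function $\sigma:\R\to\R$ to an affine combination of the values it reads. Different neurons may use different functions.
\item A \emph{quadratic} neuron computes a polynomial of degree at most $2$ in the values it reads. Linear neurons, square activations and multiplicative gates are of this kind.
\end{itemize}
The output is an affine combination of any of the neurons. The \emph{size} is the number of activated neurons, so our lower bounds allow any number of quadratic ones. The \emph{nesting} is the largest number of activated ancestors of an activated neuron, not counting the neuron itself. The $2$-layer networks of \cite{ES} have $\ell=1$ and nesting $0$.

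Throughout, activations obey a growth condition as in \cite{ES}.

\begin{assumption}\label{as:growth}
Each activation is Borel measurable and bounded in absolute value by some polynomial.
\end{assumption}

For the upper bound only, we use the universality condition of \cite{ES}. It holds for the ReLU, the sigmoid and the threshold.

\begin{assumption}\label{as:univ}
There is $c_\sigma\ge1$ such that every $L$-Lipschitz function on $\R$ which is constant outside $[-B,B]$ is within uniform distance $\delta$ of an affine combination of at most $c_\sigma BL/\delta$ functions $\sigma(at+b)$, for every $\delta>0$.
\end{assumption}

The following folklore observation shows where any hierarchy must end.

\begin{proposition}\label{prop:collapse}
Every continuous function on $[-1,1]^d$ is a uniform limit of networks with two hidden layers, size $d+1$ and nesting $d$.
\end{proposition}
\begin{proof}
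Cut $[-1,1]$ into $M$ equal intervals, and let $\sigma_1(t)\in\{0,\ldots,M-1\}$ be the index of the one containing $t$. The integer $\sum_iM^{i-1}\sigma_1(x_i)$ identifies the subcube containing $\bx$. A bounded activation $\sigma_2$ maps this integer to a value of the function on that subcube. Let $M\to\infty$.
\end{proof}

Our main result is that below linear nesting, every layer counts.

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ with the following property. Let $\ell\ge1$ and $d\ge C$, let $\sigma$ satisfy Assumptions \ref{as:growth} and \ref{as:univ}, and let $\mu$ be uniform on $[-1,1]^d$. There is a function $g:[-1,1]^d\to[-2,2]$ such that:
\begin{enumerate}
\item $g$ is computed by a network with $\ell+1$ hidden layers, nesting $0$ and at most $Cc_\sigma d$ neurons per layer. All its activated neurons use $\sigma$.
\item Every network $f$ with $\ell$ hidden layers satisfies
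\[
\E_{\bx\sim\mu}(f(\bx)-g(\bx))^2\ge\tfrac13,
\]
provided that at least one of the following holds:
\begin{enumerate}
\item its size $s$ and nesting $r$ obey $s+1\le e^{cd/2^\ell}$ and $r+1\le cd/(\ell2^\ell)$;
\item its output reads at most $e^{cd}$ neurons, each with at most $cd/\ell$ activated ancestors.
\end{enumerate}
\end{enumerate}
\end{theorem}

For fixed $\ell$, condition (a) allows exponentially many arbitrary activations in \emph{every} layer, with their outputs multiplied together in later layers. For $\ell\ge2$, its bound on the nesting is optimal up to a constant factor, by Proposition \ref{prop:collapse}. Under condition (b), the exponent does not deteriorate with the depth. The function $g$ is a uniform approximation of
\begin{equation}\label{eq:target}
\tilde g(\bx)=\cos\Big(\lambda\sum_{i=1}^dT_{2^\ell}(x_i)\Big),
\end{equation}
where $\lambda$ is a universal constant and $T_{2^\ell}$ is the $\ell$-fold iterate of $t\mapsto2t^2-1$. For $\ell=1$ this is a radial function.

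Our second theorem shows that such hardness is the rule. It decides, for every product function $u^{\otimes d}(\bx)=\prod_iu(x_i)$ with $u$ real, which depths can approximate it.

\begin{theorem}\label{thm:product}
Let $\nu$ be a probability measure with a continuous positive density on an open interval $I$, and with all moments finite. Let $\ell\ge1$, and let $u\in L_2(\nu)$ be a real or complex function of norm $1$.
\begin{enumerate}
\item Suppose that $u$ is not almost everywhere equal to $e^P$ for any complex polynomial $P$ of degree at most $2^{\ell-1}$. Then there is $c=c(\nu,u,\ell)>0$ such that for $d\ge1/c$, every network $f$ with $\ell$ hidden layers, size at most $e^{cd}$ and nesting at most $cd$ satisfies
\[
|\inner{f,u^{\otimes d}}_{\nu^d}|\le e^{-cd}\norm{f}_{\nu^d}.
\]
\item If $u$ is real and does have this form, then $u^{\otimes d}$ is a limit in $L_2(\nu^d)$ of networks with $\ell$ hidden layers and size $1$.
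\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:periodic}
Let $\nu$ and $\ell$ be as above. Let $q:I\to\R$ be continuous and not a polynomial of degree at most $2^{\ell-1}$. Let $\psi:\R\to\R$ be continuous and $2\pi$-periodic, with mean $0$ and mean square $1$. For every $\epsilon>0$ there is $c>0$ such that for $d\ge1/c$, every network with $\ell$ hidden layers, size at most $e^{cd}$ and nesting at most $cd$ is at $L_2(\nu^d)$ distance at least $1-\epsilon$ from $\psi(\sum_iq(x_i))$.
\end{corollary}

\begin{remark}[Scales]
The function $\tilde g$ is $\lambda4^\ell\sqrt d$-Lipschitz on the cube, and for the ReLU we may take $g$ to be so as well. Thus Theorem \ref{thm:main} involves no superpolynomial scale as long as $\ell=O(\log d)$.
\end{remark}

\begin{remark}[Universality of each level]
The competing networks can approximate every continuous function once their size is unrestricted. Even one neuron can oscillate arbitrarily fast along a line. Counting oscillations, linear regions or the degree of the output therefore gives no lower bound here.
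\end{remark}

\begin{remark}[What is not proved]\label{rem:scope}
The hierarchy relies on quadratic neurons, which do not count toward the nesting. A deep fully connected network made only of ReLUs, with more than $d$ neurons in its first layer, is not covered. In particular, we do not separate three from two hidden layers of ReLUs for Lipschitz targets at constant accuracy. By Proposition \ref{prop:collapse}, such a separation must use specific properties of the activation.
\end{remark}

\subsection*{Related Work}

The separation of two hidden layers from one has been extended to other targets and distributions \cite{Daniely,Venturi,SRV,BGO}. The result closest to ours is that of Zhu and Ren \cite{ZR}, who treat the uniform distribution on a cube and sums of arbitrary ridge functions. Up to the choice of target, the case $\ell=1$ of Theorem \ref{thm:main} is essentially theirs.

For deeper networks, Telgarsky \cite{Telgarsky} separated depths that are far apart, and Safran \cite{Safran} separated all consecutive depths of ReLU networks with unrestricted weights. After rescaling to a domain of bounded radius, both need exponentially large Lipschitz constants, and both use the piecewise polynomial form of the activation. Vardi and Shamir \cite{VS} showed that, for regular distributions, a superpolynomial lower bound separating three or more hidden ReLU layers from a larger constant depth would settle open problems on threshold circuits. Theorem \ref{thm:main} works at all depths with a regular target and distribution. It is incomparable with \cite{Safran}, for the reason given in Remark \ref{rem:scope}.

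Networks with multiplicative or polynomial units are studied in \cite{DB,LSS}. The collapse caused by two layers of unrestricted activations goes back to Kolmogorov \cite{Kolmogorov}. Maiorov and Pinkus \cite{MP} showed that it occurs even for one fixed analytic sigmoidal function.

The algebraic idea in our proof is Kayal's method of shifted partial derivatives \cite{Kayal}, introduced for exact representations by sums of powers of low-degree polynomials. On the analytic side, \cite{ZR} use a tensor power of a matrix-valued test, compare its trace with its rank, and absorb errors by a binomial expansion. Our Proposition \ref{prop:tensor} follows the same outline, with a graded family of rank bounds in place of their rank-one property. Robust rank bounds for tensor powers also appear in quantum information \cite{WWLL,RS}. In particular, Wei, Wu, Liu and Liu \cite{WWLL} proved that tensor powers of any non-Gaussian bosonic pure state require exponentially many Gaussian terms. That is a counterpart of Theorem \ref{thm:product} for sums of exponentials of quadratics.

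\section{Proof Sketch}

Put $D=2^{\ell-1}$. An activated neuron with no activated ancestors has the form $\sigma(P(\bx))$ with $\deg P\le D$. Differentiating it once in each of $k$ variables gives a combination of the functions $\sigma^{(j)}(P)$, $j\le k$, with polynomial coefficients of degree at most $(D-1)k$. This holds whatever the weights and the activation are. We show that it survives nesting: a small network has a list of $R$ functions, with $\log R$ a small multiple of $d$, which generates all these derivatives in the same way.

Now give weight $1$ to multiplication by a variable and weight $D-1$ to differentiation. Applied to the network, the operators of weight at most $T$ span a space whose dimension is at most $R$ times the number of monomials of degree about $T$. The target behaves differently. It is the real part of $u^{\otimes d}$ with $u=e^{i\lambda T_{2D}}$, and differentiating $u$ multiplies it by a polynomial of degree $2D-1$. Each derivative thus gains more degree than its weight. This yields a constant factor in dimension per coordinate, and an exponential factor overall.

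Dimensions are not stable under $L_2$ perturbations, and an $L_2$ approximation says nothing about derivatives. We also cannot estimate the neurons one at a time, since large terms may cancel. We therefore integrate the derivatives against fixed functions, obtaining a matrix that depends linearly on the whole network $f$. We arrange that its Frobenius norm is controlled by $\norm f$, and that a weighted trace recovers the correlation with the target. The dimension bounds then make this trace small.

Any constant lost in one coordinate is raised to the power $d$, so the one-dimensional construction must be nearly lossless. For Theorem \ref{thm:main}, the addition formula for Chebyshev polynomials achieves this uniformly in $D$. For Theorem \ref{thm:product}, we first build a matrix with no derivatives, which has almost no loss and has a spectral gap. We then mix in a small amount of a second matrix that contains a derivative. The gain is of first order in the mixing parameter, and the gap pushes the loss to higher order.

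\section{Preliminaries}

For a measure $\nu$ we write $\inner{f,h}_\nu=\int f\bar h\,d\nu$ and $\norm f_\nu^2=\inner{f,f}_\nu$. The Frobenius norm is $\norm\cdot_F$. For $S\subseteq\{1,\ldots,n\}$, put $\partial_S=\prod_{i\in S}\partial/\partial x_i$. Degrees are total degrees, and the zero polynomial has degree $-\infty$.

\textbf{Chebyshev Polynomials.} With $x=\cos\theta$, we have $T_m(x)=\cos m\theta$. Hence $T_{2m}=2T_m^2-1$, and $|T_m'|\le m^2$ on $[-1,1]$. Let $\omega$ be the image of the measure $d\theta/\pi$ on $(0,\pi)$. The functions $e_0=1$ and $e_m=\sqrt2\,T_m$, $m\ge1$, are orthonormal in $L_2(\omega)$.

\textbf{The Remez Inequality} (see \cite[Chapter 5]{BE}). If $p$ is a real polynomial of degree $m$, $J$ is a bounded interval, and $E\subseteq J$ has Lebesgue measure $|E|>0$, then
\[
\sup_J|p|\le(4|J|/|E|)^m\sup_E|p|.
\]

\section{Proof of Theorem \ref{thm:main}}

\subsection{Constructions}

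Fix an integer $D\ge1$, a number $z\in(0,1)$ and an open interval $I$. The first definition isolates the property of networks that we use.

\begin{definition}
A function $F\in C^\infty(I^n)$ has \emph{$D$-rank at most $R$} if there are at most $R$ continuous functions $G_j$ such that, for every $S\subseteq\{1,\ldots,n\}$,
\[
\partial_SF=\sum_jp_{S,j}\,G_j
\]
with polynomials $p_{S,j}$ of degree at most $2D+(D-1)|S|$.
\end{definition}

The $D$-rank is subadditive. It does not increase when $F$ is multiplied by a scalar or when some variables are fixed. The second definition describes our one-dimensional matrices.

\begin{definition}
A \emph{test} consists of finite sets $\mathcal A\subseteq\mathcal B$ and the following data.
\begin{itemize}
\item For $a\in\mathcal A$: a scalar $h_a$, an integer \emph{weight} $w_a\ge0$, and an operator $A_a=p_a+q_a\frac d{dx}$. Here $p_a,q_a$ are complex polynomials with $\deg p_a\le w_a$ and $\deg q_a\le w_a-(D-1)$.
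\item For $b\in\mathcal B$: an integrable function $\phi_b$ with compact support in $I$. Unless all $q_a$ vanish, the $\phi_b$ must be smooth.
\end{itemize}
Its \emph{matrix}, \emph{trace} and \emph{cost} are
\[
M(f)_{ab}=\int(A_af)\,\phi_b\,dx,\qquad
\tau(f)=\sum_{a\in\mathcal A}h_aM(f)_{aa},\qquad
\cost=\frac{\max_a|h_a|^2z^{-w_a}}{1-z}.
\]
\end{definition}

Integration by parts gives
\begin{equation}\label{eq:kernel}
M(f)_{ab}=\int f\cdot\big(p_a\phi_b-(q_a\phi_b)'\big)\,dx.
\end{equation}
We use this formula to define $M(f)$ when $f$ is not smooth.

\subsection{Key Lemmas}

The three lemmas below are proved in Appendix \ref{app}. The first lets us differentiate networks.

\begin{lemma}\label{lem:smooth}
Let $\mu$ be a probability measure on $\R^d$ with all moments finite. Every network is a limit in $L_2(\mu)$ of networks obtained from it by replacing its activations with smooth compactly supported functions.
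\end{lemma}

Call a network \emph{$\epsilon$-small} if it satisfies condition (a) or (b) of Theorem \ref{thm:main} with $\epsilon$ in place of $c$.

\begin{lemma}\label{lem:rank}
Let $0<\epsilon\le1$ and $D=2^{\ell-1}$. An $\epsilon$-small network with $\ell$ hidden layers and smooth activations has $D$-rank at most $2(d+1)e^{11\sqrt\epsilon\,d}$.
\end{lemma}

The third lemma supplies the test for our target. None of its constants depends on $D$.

\begin{lemma}\label{lem:cheb}
There are universal constants $K,C_0$ such that the following holds. Let $D\ge1$, $z=3^{-1/D}$, $\lambda>0$ and $u=e^{i\lambda T_{2D}}$, and let $\nu$ be uniform on $I=(-1,1)$. There are a measure $\nu'\le K\nu$, compactly supported in $I$ and of mass at least $0.99$, and a test of cost at most $27/28$, such that every $f\in C^\infty(I)$ satisfies
\[
\norm{M(f)}_F\le\Big(1+\frac{C_0}\lambda\Big)\norm f_{\nu'},\qquad
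|\tau(f)-\inner{f,u}_{\nu'}|\le\frac{C_0}\lambda\norm f_{\nu'}.
\]
\end{lemma}

\subsection{Inapproximability of Product Functions}

The next proposition turns one-dimensional tests into a correlation bound in dimension $d$. It is the common core of both theorems.

\begin{proposition}\label{prop:tensor}
Let $\nu$ be a probability measure on $I$, let $\norm u_\nu=1$, and let $\nu'\le K\nu$ be a measure with compact support in $I$. Suppose that finitely many tests, indexed by $t$ and sharing the parameters $D$ and $z$, satisfy for all $f\in C^\infty(I)$
\begin{equation}\label{eq:hyp}
\sum_t\norm{M_t(f)}_F^2\le\alpha^2\norm f_{\nu'}^2,\qquad
\Big|\inner{f,u}_{\nu'}-\sum_t\tau_t(f)\Big|\le\eta\norm f_{\nu'}.
\end{equation}
Put $\Lambda=\alpha\big(\sum_t\cost_t\big)^{1/2}+\eta$. Then every smooth $F\in L_2(\nu^d)$ of $D$-rank at most $R$, where $R\ge1$, satisfies
\[
|\inner{F,u^{\otimes d}}_{\nu^d}|^2\le
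Rz^{-2D}\Big(1-\frac{\norm u_{\nu'}^2-\Lambda^2}K\Big)^d\norm F_{\nu^d}^2 .
\]
\end{proposition}

\begin{proof}
Write $R'=Rz^{-2D}$ and $\tau=\sum_t\tau_t$. In the first two steps, $F$ is any smooth function on $I^n$ of $D$-rank at most $R$.

\emph{Step 1: bounding the trace.}
By (\ref{eq:hyp}), the map $f\mapsto(M_t(f))_t$ extends to an operator of norm at most $\alpha$ on $L_2(\nu')$. Each entry is therefore integration against a measure $k\,d\nu'$ with $k\in L_2(\nu')$. This measure equals the one in (\ref{eq:kernel}), since the two agree on smooth functions.

The $n$th tensor power of this operator has norm at most $\alpha^n$. By Fubini's theorem and integration by parts, it maps $F$ to the matrices
\[
M_{\mathbf t}(F)_{\mathbf{ab}}=\int(A_{\mathbf a}F)(\bx)\prod_i\phi_{b_i}(x_i)\,d\bx,
\qquad\mathbf t=(t_1,\ldots,t_n).
\]
Here $a_i$ and $b_i$ belong to test $t_i$, and $A_{\mathbf a}$ applies $A_{a_i}$ in the $i$th variable. Thus
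\begin{equation}\label{eq:frob}
\sum_{\mathbf t}\norm{M_{\mathbf t}(F)}_F^2\le\alpha^{2n}\norm F_{\nu'^n}^2.
\end{equation}

Fix $\mathbf t$. Put $w(\mathbf a)=\sum_iw_{a_i}$, $h_{\mathbf a}=\prod_ih_{a_i}$ and $\cost_{\mathbf t}=\prod_i\cost_{t_i}$. We have
\[
A_{\mathbf a}F=\sum_S\Big(\prod_{i\in S}q_{a_i}(x_i)\prod_{i\notin S}p_{a_i}(x_i)\Big)\partial_SF,
\]
and the coefficient of $\partial_SF$ has degree at most $w(\mathbf a)-(D-1)|S|$. So $A_{\mathbf a}F$ is a combination of the $G_j$ with polynomial coefficients of degree at most $w(\mathbf a)+2D$. Consequently, row $\mathbf a$ of $M_{\mathbf t}(F)$, which we call $\rho_{\mathbf a}$, lies in $E_{w(\mathbf a)+2D}$, where
\[
E_T=\mathrm{span}\Big\{\Big(\int\bx^\gamma G_j(\bx)\prod_i\phi_{b_i}(x_i)\,d\bx\Big)_{\mathbf b}\;:\;|\gamma|\le T,\ j\le R\Big\}.
\]

Choose an orthonormal basis of $E_0$ and extend it successively to $E_1,E_2,\ldots$. Let $T(v)$ be the stage at which the basis vector $v$ is added. Stage $T$ adds at most $R$ vectors for each monomial of degree $T$, so
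\begin{equation}\label{eq:gen}
\sum_vz^{T(v)}\le R(1-z)^{-n}.
\end{equation}
Expanding the rows in this basis and applying Cauchy--Schwarz,
\begin{align*}
\Big|\sum_{\mathbf a}h_{\mathbf a}M_{\mathbf t}(F)_{\mathbf{aa}}\Big|^2
&=\Big|\sum_v\ \sum_{\mathbf a:\,w(\mathbf a)\ge T(v)-2D}\inner{\rho_{\mathbf a},v}\,h_{\mathbf a}v_{\mathbf a}\Big|^2\\
&\le\norm{M_{\mathbf t}(F)}_F^2\sum_v\ \sum_{\mathbf a:\,w(\mathbf a)\ge T(v)-2D}|h_{\mathbf a}|^2|v_{\mathbf a}|^2.
\end{align*}
By the definition of cost, $|h_{\mathbf a}|^2\le z^{w(\mathbf a)}(1-z)^n\cost_{\mathbf t}$. Since $v$ is a unit vector, the inner sum is at most $z^{T(v)-2D}(1-z)^n\cost_{\mathbf t}$. By (\ref{eq:gen}), the double sum is at most $R'\cost_{\mathbf t}$. We now take square roots and sum over $\mathbf t$. Cauchy--Schwarz and (\ref{eq:frob}) give
\begin{equation}\label{eq:step1}
|\tau^{\otimes n}(F)|\le\sqrt{R'}\,(\Lambda-\eta)^n\norm F_{\nu'^n}.
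\end{equation}
This is also true for $n=0$, since $R'\ge1$.

\emph{Step 2: from the trace to the correlation.}
By (\ref{eq:hyp}), $\inner{f,u}_{\nu'}=\tau(f)+\int fk\,d\nu'$ for some $k$ with $\norm k_{\nu'}\le\eta$. Expanding the tensor power,
\[
\inner{F,u^{\otimes n}}_{\nu'^n}=\sum_S\int\tau^{\otimes S}\big(F(\cdot,\by)\big)\prod_{i\notin S}k(y_i)\,d\nu'(y_i),
\]
where $\by$ denotes the variables outside $S$. Each $F(\cdot,\by)$ has $D$-rank at most $R$. Applying (\ref{eq:step1}) to it, and then Cauchy--Schwarz in $\by$, we get
\begin{equation}\label{eq:step2}
|\inner{F,u^{\otimes n}}_{\nu'^n}|
\le\sqrt{R'}\sum_S(\Lambda-\eta)^{|S|}\eta^{n-|S|}\norm F_{\nu'^n}
=\sqrt{R'}\,\Lambda^n\norm F_{\nu'^n}.
\end{equation}

\emph{Step 3: from $\nu'$ to $\nu$.}
Write $\nu=\nu'/K+\nu''$, where $\nu''\ge0$. Then $\nu^d=\sum_S\nu_S$, where $\nu_S$ is the product measure with factor $\nu'/K$ in the coordinates of $S$ and $\nu''$ in the others. Apply (\ref{eq:step2}) in the variables of $S$ and Cauchy--Schwarz in the rest:
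\[
|\inner{F,u^{\otimes d}}_{\nu_S}|\le\sqrt{R'}\,(\Lambda^2/K)^{|S|/2}\,\norm u_{\nu''}^{d-|S|}\,\norm F_{\nu_S}.
\]
Since $\sum_S\norm F_{\nu_S}^2=\norm F_{\nu^d}^2$, summing over $S$ with Cauchy--Schwarz gives
\[
|\inner{F,u^{\otimes d}}_{\nu^d}|^2\le R'\big(\Lambda^2/K+\norm u_{\nu''}^2\big)^d\norm F_{\nu^d}^2.
\]
Finally, $\norm u_{\nu''}^2=1-\norm u_{\nu'}^2/K$.
\end{proof}

\subsection{Approximability of $\tilde g$ with One More Layer}

\begin{proposition}\label{prop:upper}
Let $\lambda\ge1$, and let $\sigma$ be as in Theorem \ref{thm:main}. There is a network $g$ with $\ell+1$ hidden layers, nesting $0$ and at most $10c_\sigma\lambda d$ neurons per layer, such that $|g-\tilde g|\le1/10$ on $[-1,1]^d$. Its activated neurons all use $\sigma$.
\end{proposition}
\begin{proof}
Each of the first $\ell$ layers applies $t\mapsto2t^2-1$ to the $d$ values in the preceding layer. Layer $\ell$ then holds the values $T_{2^\ell}(x_i)$, whose sum lies in $[-d,d]$. Apply Assumption \ref{as:univ}, with $\delta=1/10$, to $t\mapsto\cos(\lambda\min\{|t|,d\})$. The resulting neurons, evaluated at this sum, form layer $\ell+1$.
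\end{proof}

\subsection{Finishing the Proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $D=2^{\ell-1}$. Fix a universal $\lambda\ge1$ so large that
\[
\Big((1+C_0/\lambda)\sqrt{27/28}+C_0/\lambda\Big)^2\le0.97.
\]
The same inequality holds with $2\lambda$ in place of $\lambda$. Let $u$ be either $e^{i\lambda T_{2D}}$ or $e^{2i\lambda T_{2D}}$. In Lemma \ref{lem:cheb} we have $\norm u_{\nu'}^2\ge0.99$ and $z^{-2D}=9$. Hence Proposition \ref{prop:tensor} gives
\begin{equation}\label{eq:corr}
|\inner{F,u^{\otimes d}}_\mu|^2\le9R\beta^d\norm F_\mu^2,\qquad\beta=1-0.02/K,
\end{equation}
for every smooth $F\in L_2(\mu)$ of $D$-rank at most $R$.

Take $F=1$ and the second choice of $u$. The identity $\cos^2t=(1+\cos2t)/2$ yields $\norm{\tilde g}_\mu^2\ge\frac12-\frac32\beta^{d/2}$.

Next, choose a universal $c\in(0,1]$ with $e^{11\sqrt c}\le\beta^{-1/2}$, and let $f$ be $c$-small. If its activations are smooth, Lemma \ref{lem:rank} and (\ref{eq:corr}) with the first choice of $u$ give
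\[
|\inner{f,\tilde g}_\mu|\le\gamma\norm f_\mu,\qquad\gamma^2=18(d+1)\beta^{d/2}.
\]
By Lemma \ref{lem:smooth}, the same holds for arbitrary activations. Therefore
\[
\norm{f-\tilde g}_\mu^2\ge\norm f_\mu^2-2\gamma\norm f_\mu+\norm{\tilde g}_\mu^2\ge\norm{\tilde g}_\mu^2-\gamma^2\ge0.49
\]
once $d$ exceeds a universal constant. The network $g$ of Proposition \ref{prop:upper} then satisfies $\norm{f-g}_\mu^2\ge(0.7-0.1)^2>1/3$.
\end{proof}

\section{Proof of Theorem \ref{thm:product}}

A general $u$ need not be differentiable, and satisfies no useful identity. The next lemma constructs tests for it nonetheless.

\begin{lemma}\label{lem:general}
Let $\nu$ be as in Theorem \ref{thm:product}, and let $\norm u_\nu=1$. Suppose that $u$ is not almost everywhere of the form $e^P$ with $\deg P\le D$. Then there are $z,K,\nu'$ and three tests satisfying the hypotheses of Proposition \ref{prop:tensor}, with $\norm u_{\nu'}=1$ and $\Lambda<1$.
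\end{lemma}

\begin{proof}
\emph{Choosing an interval.}
We claim that on some open interval $J$ with compact closure in $I$, the distributions
\begin{equation}\label{eq:indep}
u,\ xu,\ \ldots,\ x^{D-1}u,\ u'
\end{equation}
are linearly independent. Exhaust $I$ by an increasing sequence of such intervals, on each of which $u$ is not almost everywhere zero. The first $D$ distributions are independent on each interval. If the claim fails, then on each interval $u'=Qu$ for some $Q$ of degree less than $D$. Hence $u=e^P$ there, with $P'=Q$. These entire functions $e^P$ agree on the first interval, so they coincide. This contradicts the assumption.

\emph{Choosing the measure.}
Let $\nu_J$ be the restriction of $\nu$ to $J$, scaled so that $\norm u_{\nu_J}=1$. Let $P_0=1,P_1,\ldots$ be the real orthonormal polynomials of the probability measure $|u|^2\nu_J$. This measure gives mass at least $3/4$ to the set $\{x\in J:|P_m(x)|\le2\}$. By absolute continuity, the Lebesgue measure of this set is bounded below independently of $m$. The Remez inequality then provides $\Gamma\ge1$ with $|P_m|\le\Gamma^m$ on $J$ for all $m$.

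Define $z$ by $\sqrt z\,\Gamma^2=1/20$. For an integer $n\ge1$, to be chosen last, put
\[
\pi_m=\frac{(1-z)z^m}{1-z^n}\quad(0\le m<n),\qquad
\kappa=\sum_{m<n}\pi_mP_m^2,\qquad\nu'=\kappa\,\nu_J.
\]
We have $\pi_0\ge1/2$ and $\pi_m\le z^m$, so $1/2\le\kappa\le2$ on $J$. Hence $\nu'\le K\nu$ for some $K$. Also $\norm u_{\nu'}^2=\sum_m\pi_m=1$. From here on, norms and inner products of functions refer to $\nu'$. We write $f=\zeta u+v$, with $\zeta$ a scalar and $\inner{v,u}=0$.

\emph{Test 0.}
For $a,b<n$, take
\[
A_a=\pi_a^{1/4}P_a,\qquad w_a=a,\qquad h_a=\sqrt{\pi_a},\qquad
\phi_b\,dx=\pi_b^{1/4}P_b\,\bar u\,d\nu_J.
\]
The cost is $1/(1-z^n)$, and $\tau_0(f)=\inner{f,u}$. The matrix $M_0(u)=\mathrm{diag}(\sqrt{\pi_a})$ has norm $1$. Its Frobenius inner product with $M_0(v)$ is $\tau_0(v)=0$. By Cauchy--Schwarz,
\[
|M_0(v)_{ab}|^2\le\sqrt{\pi_a\pi_b}\,\Gamma^{2(a+b)}\norm v_{\nu_J}^2\le2\cdot20^{-(a+b)}\norm v^2.
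\]
So the entries other than $(0,0)$ contribute at most $2\big((20/19)^2-1\big)\norm v^2\le\norm v^2/4$ to the squared norm. Since $\tau_0(v)=0$, we also have
\[
\pi_0|M_0(v)_{00}|^2\le(1-\pi_0)\sum_{a\ge1}|M_0(v)_{aa}|^2,
\]
so the remaining entry contributes at most $\norm v^2/4$ as well. Thus
\begin{equation}\label{eq:gap}
\norm{M_0(f)}_F^2\le|\zeta|^2+\tfrac12\norm v^2.
\end{equation}

\emph{Test 1.}
Let $B_0,\ldots,B_D$ be the operators $1,x,\ldots,x^{D-1},\frac d{dx}$, with weights $0,1,\ldots,D-1,D-1$. By (\ref{eq:indep}), there are $\phi_0,\ldots,\phi_D\in C_c^\infty(J)$ such that the distribution $B_au$ takes the value $\delta_{ab}$ on $\phi_b$. Put
\[
Z=\sum_az^{w_a},\qquad h_a=(z^{w_a}/Z)^{1/2},\qquad A_a=h_aB_a.
\]
Since $(1-z)Z=1+z^{D-1}(1-2z)>1$, the cost equals $1-\gamma$ for some $\gamma>0$. We have $M_1(u)=\mathrm{diag}(h_a)$, so $\norm{M_1(u)}_F=\tau_1(u)=1$. The density of $\nu'$ is bounded below on $J$, uniformly in $n$. Hence (\ref{eq:kernel}) gives a constant $C_1$, independent of $n$, such that
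\begin{equation}\label{eq:test1}
|\tau_1(v)|\le\norm{M_1(v)}_F\le C_1\norm v.
\end{equation}

\emph{Test 2.}
Let $\delta\in(0,1)$. The functional $f\mapsto\tau_1(f)-\tau_0(f)=\tau_1(v)$ is integration against an integrable function with compact support in $I$. So there is a $1\times1$ test with $A=1$, weight $0$ and $h=-2C_1\delta$, whose matrix is $M_2(f)=\tau_1(v)/(2C_1)$. It satisfies
\[
\tau_2=\delta(\tau_0-\tau_1),\qquad|M_2(f)|^2\le\tfrac14\norm v^2,\qquad\cost_2\le8C_1^2\delta^2.
\]

\emph{Mixing the tests.}
Multiply all $A_a$ and $h_a$ by $\sqrt{1-\delta}$ in Test 0, and by $\sqrt\delta$ in Test 1. This multiplies the squared norm, the trace and the cost by $1-\delta$ and $\delta$, respectively. The three traces now add up to $\inner{f,u}$, so we may take $\eta=0$. By (\ref{eq:gap}) and (\ref{eq:test1}), the squared norms add up to at most
\[
(1-\delta)|\zeta|^2+\tfrac34\norm v^2+\delta\big(|\zeta|+C_1\norm v\big)^2
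\le(1+\delta^{3/2})|\zeta|^2+\big(\tfrac34+2C_1^2\sqrt\delta\big)\norm v^2.
\]
Here we used $(p+q)^2\le(1+\sqrt\delta)p^2+(1+1/\sqrt\delta)q^2$. For small $\delta$ we may therefore take $\alpha^2=1+\delta^{3/2}$, which gives
\[
\Lambda^2\le(1+\delta^{3/2})\Big(\frac{1-\delta}{1-z^n}+\delta(1-\gamma)+8C_1^2\delta^2\Big).
\]
As $n\to\infty$, the right side tends to $1-\gamma\delta+O(\delta^{3/2})$. Choosing first $\delta$ small and then $n$ large makes it less than $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:product}]
Let $D=2^{\ell-1}$. In part 1, Lemma \ref{lem:general} and Proposition \ref{prop:tensor} provide $z,\beta\in(0,1)$, independent of $d$. Together with Lemmas \ref{lem:smooth} and \ref{lem:rank}, they show that every $\epsilon$-small network satisfies
\[
|\inner{f,u^{\otimes d}}_{\nu^d}|^2\le2(d+1)z^{-2D}\big(e^{11\sqrt\epsilon}\beta\big)^d\norm f_{\nu^d}^2.
\]
Choose $\epsilon$ with $e^{11\sqrt\epsilon}\beta<1$. If $c$ is small enough and $d\ge1/c$, the networks in the statement satisfy condition (a) with this $\epsilon$, and the factor on the right is at most $e^{-2cd}$.

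In part 2, $u=\pm e^P$ with $P$ real. The first $\ell-1$ layers can compute all powers $x_i^m$ with $m\le D$, using quadratic neurons. One activated neuron then computes $\min\{\exp(\sum_iP(x_i)),B\}$. Up to sign, this tends to $u^{\otimes d}$ as $B\to\infty$, by dominated convergence.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:periodic}]
For an integer $m\ne0$, put $u_m=e^{imq}$. If $u_m=e^P$ almost everywhere, then $imq-P$ is continuous with values in $2\pi i\mathbb Z$, and hence constant. So part 1 of Theorem \ref{thm:product} applies to each $u_m$. Moreover $u_m$ is not constant, so $|\int u_m\,d\nu|<1$.

By Fej\'er's theorem, $\psi$ is within $\epsilon/3$ of a real trigonometric polynomial $\sum_{m\ne0}a_me^{imt}$. Let $G=\sum_ma_mu_m^{\otimes d}$. As $d\to\infty$, the cross terms in $\norm G^2$ vanish, so $\norm G\to(\sum_m|a_m|^2)^{1/2}\ge1-\epsilon/3$. For small $c$, the theorem gives $|\inner{f,G}|\le o(1)\norm f$, uniformly over the networks in question. Hence $\norm{f-G}^2\ge\norm G^2-o(1)$, and the triangle inequality completes the proof.
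\end{proof}

\appendix

\section{Technical Proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:smooth}}

We replace the activations one at a time, from the last layer to the first. By Assumption \ref{as:growth}, all neuron values have finite moments at every stage.

Consider the neuron to be treated next, with value $y=\sigma(\xi(\bx))$. Let $Y$ be the vector of values of all other neurons that are not its descendants. The output has the form $\Phi(Y,y)$, where $\Phi$ is a composition of polynomials and of activations that have already been replaced. These activations are bounded and Lipschitz, so for some integer $k\ge1$,
\[
|\Phi(Y,y)-\Phi(Y,y')|\le k\big(1+\norm Y+|y|+|y'|\big)^k|y-y'|.
\]
Smooth compactly supported functions are dense in $L_{4k}$ of the law of $\xi$. Let $\tilde\sigma$ tend to $\sigma$ in that space, and put $y'=\tilde\sigma(\xi)$. By H\"older's inequality, the change in the output tends to $0$ in $L_2(\mu)$. There are finitely many neurons, so the lemma follows. \qed

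\subsection{Proof of Lemma \ref{lem:rank}}

Let $\mathcal N$ be a set of $r\le\epsilon d/\ell$ activated neurons which contains all activated ancestors of its members. We first show that $F$ has $D$-rank at most $(d+1)e^{10\sqrt\epsilon d}$ in each of two cases:
\begin{enumerate}
\item[(i)] $F$ is a polynomial of degree at most $2D$ in $\bx$ and the values of the neurons in $\mathcal N$;
\item[(ii)] $F=\sigma(\xi)$ is an activated neuron whose activated ancestors lie in $\mathcal N$.
\end{enumerate}

\emph{Degrees.}
Write the value of $j\in\mathcal N$ as $\sigma_j(\xi_j(\bx))$, and put $y_{j,k}=\sigma_j^{(k)}(\xi_j)$. Consider a neuron in layer $i$ whose activated ancestors lie in $\mathcal N$, and which itself lies in $\mathcal N$ if it is activated. We claim that:
\begin{itemize}
\item its value is a polynomial of degree at most $2^i$ in $\bx$ and the $y_{j,0}$;
\item each of its first partial derivatives is a polynomial in $\bx$, the $y_{j,0}$ and the $y_{j,1}$, of degree at most $2^i-1$ in $\bx$ and at most $2^i$ in the $y$'s.
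\end{itemize}
This is clear for $i=0$. The inductive step follows from the product rule for a quadratic neuron, and from $\partial y_{j,0}=y_{j,1}\,\partial\xi_j$ for an activated one.

Each $\xi_j$, and $\xi$ in case (ii), is affine in neurons of layers at most $\ell-1$. Their first derivatives thus have degree at most $D-1$ in $\bx$ and at most $D$ in the $y_{j,0},y_{j,1}$.

Define the \emph{excess} of a monomial $\prod y_{j,k}^{n_{j,k}}$ as $\sum_j\sum_{k\ge2}(k-1)n_{j,k}$. We differentiate using the rules
\[
\partial y_{j,k}=y_{j,k+1}\,\partial\xi_j,\qquad
\partial\,\sigma^{(k)}(\xi)=\sigma^{(k+1)}(\xi)\,\partial\xi.
\]
Each differentiation raises the degree in $\bx$ by at most $D-1$, the degree in the $y$'s by at most $D$, and the excess by at most $1$.

Let $\mathcal M$ be the set of monomials in the $y$'s of degree at most $(d+2)D$ and excess at most $d$. In case (i), the elements of $\mathcal M$ serve as the functions $G_j$ in the definition of $D$-rank. In case (ii), we use their products with $\sigma^{(k)}(\xi)$ for $0\le k\le d$. So the $D$-rank is at most $(d+1)|\mathcal M|$.

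\emph{Counting.}
If $r=0$ then $|\mathcal M|=1$. Otherwise put $t=r/d\le\epsilon/\ell$. The exponents of the $2r$ variables $y_{j,0},y_{j,1}$ can be chosen in at most
\[
\binom{(d+2)D+2r}{2r}\le\Big(\frac{7D}t\Big)^{2r}
\]
ways. For any $a>0$, the number of choices for the other exponents is at most
\[
e^{ad}\prod_{m\ge1}(1-e^{-am})^{-r}\le\exp\Big(ad+\frac{\pi^2r}{6a}\Big).
\]
With $a=\sqrt t$ this is at most $e^{3\sqrt t\,d}$. Using $t\log(1/t)\le(2/e)\sqrt t$, we obtain
\[
\frac{\log|\mathcal M|}d\le2t\log7+2t\ell\log2+2t\log\frac1t+3\sqrt t\le10\sqrt\epsilon.
\]

\emph{The whole network.}
Under condition (a), let $s$ be the size and $r_0$ the nesting. The output is a polynomial of degree at most $2^\ell=2D$ in $\bx$ and the values of the $s$ activated neurons. Group its terms by their monomial in these values. There are at most $(s+1)^{2D}\le e^{\epsilon d}$ groups. Each group involves at most $2D$ activated neurons. Together with their activated ancestors, these number at most $2D(r_0+1)\le\epsilon d/\ell$. So each group falls under case (i).

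Under condition (b), each neuron read by the output falls under case (i) or (ii), with $\mathcal N$ the set of its activated ancestors. The constant term adds at most $1$ to the rank.

In both situations, subadditivity bounds the $D$-rank by $2e^{\epsilon d}(d+1)e^{10\sqrt\epsilon d}$. Since $\epsilon\le\sqrt\epsilon$, the lemma follows. \qed

\subsection{Proof of Lemma \ref{lem:cheb}}

Put $N=2D$ and $x=\cos\theta$. Rows and columns are indexed by $\{0,\ldots,2N\}$.

\emph{Operators.}
For $m\le N$, let $B_m$ be multiplication by $e_m$, with weight $w_m=m$. For $m=N+j$ with $1\le j\le N$, let
\[
B_m=\sqrt2\,T_{N-j}+L_m,\qquad
L_m=-\frac{2\sqrt2\,i}{\lambda N}\sin(j\theta)\frac d{d\theta},\qquad
w_m=\max\{2D,\,j+D\}.
\]
These weights are admissible, because
\[
\sin(j\theta)\frac d{d\theta}=\tfrac12(T_{j+1}-T_{j-1})\frac d{dx}
\]
and $j+1\le w_m-(D-1)$. Set $L_m=0$ for $m\le N$.

We have $du/d\theta=-i\lambda N\sin(N\theta)\,u$ and $T_{N+j}=T_{N-j}-2\sin(j\theta)\sin(N\theta)$. Hence $B_mu=e_mu$ for every $m$. Writing $f=uv$, the product rule gives
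\begin{equation}\label{eq:conj}
\bar u\,B_mf=e_mv+L_mv.
\end{equation}

\emph{Cost.}
Let $Z=\sum_mz^{w_m}$ and $\pi_m=z^{w_m}/Z$. Take $A_m=\sqrt{\pi_m}\,B_m$ and $h_m=\sqrt{\pi_m}$, so that the cost is $1/((1-z)Z)$. The weights are $0,1,\ldots,3D$, together with $D$ further copies of $2D$. Since $z^D=1/3$ and $D(1-z)\ge1-z^D$,
\[
(1-z)Z=1-z^{3D+1}+D(1-z)z^{2D}\ge1-\frac1{27}+\frac2{27}=\frac{28}{27}.
\]

\emph{Measure.}
Fix a smooth function $\chi(\theta)$ with values in $[0,1]$ and compact support in $(0,\pi)$, equal to $1$ outside a set of $\omega$-measure $1/200$. Put
\[
\kappa=\sum_m\pi_me_m^2,\qquad\nu'=\kappa\chi^2\omega,\qquad
\phi_b\,dx=\bar u\,e_b\,\chi^2\,d\omega.
\]
Since $\kappa\le2$ and $\int\kappa\,d\omega=1$, the mass of $\nu'$ is at least $0.99$. The density of $\omega$ is bounded on the support of $\chi$, so $\nu'\le K\nu$ for a universal $K$.

We also need a lower bound on $\kappa$. Apply the inequality $\cos^2t+\cos^22t\ge7/16$ at $t=m\theta$ for $1\le m\le N$. Each index occurs at most twice, so $\sum_{m\le2N}e_m^2\ge7N/16$. Every $\pi_m$ is at least $1/(27(2N+1))$, and $N\ge2$. It follows that $\kappa\ge1/200$, and hence
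\begin{equation}\label{eq:kappa}
\norm{\chi v}_\omega^2\le200\norm f_{\nu'}^2.
\end{equation}

\emph{Estimates.}
By (\ref{eq:conj}),
\[
M(f)_{mb}=\sqrt{\pi_m}\Big(\int e_me_b\,v\chi^2\,d\omega+\varepsilon_{mb}\Big),\qquad
\varepsilon_{mb}=\int(L_mv)\,e_b\,\chi^2\,d\omega.
\]
Let $p$ be a unit vector of $L_2(\omega)$ in the span of $e_0,\ldots,e_{2N}$. Then $\norm{dp/d\theta}_\omega\le2N$. For $m=N+j$, integration by parts in $\theta$ gives
\begin{align*}
\Big|\int(L_mv)\,p\,\chi^2\,d\omega\Big|
&=\frac{2\sqrt2}{\lambda N}\Big|\int v\,\frac d{d\theta}\big(\sin(j\theta)\,p\,\chi^2\big)\,d\omega\Big|\\
&\le\frac{2\sqrt2}{\lambda N}\big(N+2N+2\norm{\chi'}_\infty\big)\norm{\chi v}_\omega.
\end{align*}
Taking the supremum over $p$ and using (\ref{eq:kappa}), we get a universal $C_0$ such that for every $m$,
\begin{equation}\label{eq:err}
\Big(\sum_b|\varepsilon_{mb}|^2\Big)^{1/2}\le\frac{C_0}\lambda\norm f_{\nu'}.
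\end{equation}

By Bessel's inequality, the main terms of $M(f)$ have squared Frobenius norm at most
\[
\sum_m\pi_m\int e_m^2|v|^2\chi^4\,d\omega\le\norm f_{\nu'}^2.
\]
Since $\sum_m\pi_m=1$, this and (\ref{eq:err}) give the bound on $\norm{M(f)}_F$. Finally,
\[
\tau(f)=\int\kappa\,v\chi^2\,d\omega+\sum_m\pi_m\varepsilon_{mm}
=\inner{f,u}_{\nu'}+\sum_m\pi_m\varepsilon_{mm},
\]
and (\ref{eq:err}) bounds the last sum by $(C_0/\lambda)\norm f_{\nu'}$. \qed

\end{document}
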